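\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\BB{{\mathbb B}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cJ{{\mathcal J}}
\def\cK{{\mathcal K}}
\def\cS{{\mathcal S}}
\def\im{\mathop{\rm Im}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}

\begin{document}
\title{Abbe's barrier and a sharp noise threshold for Gaussian super-resolution\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
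\maketitle

\begin{abstract}
Suppose that at most $L$ point sources in $\RR^q$, $q\ge2$, at mutual distances at least $\eta$, are observed through a blurring kernel. We study the worst-case factor by which an error in the image is amplified in the positions and amplitudes. For the Airy pattern, and for every integrable kernel whose Fourier transform is nonzero exactly for $|\xi|<2\pi/d_a$, we prove that this factor is at most $\exp(c\sqrt L\log L)$ for each fixed $\eta$ above Abbe's distance $d_a$. Known examples give the lower bounds $\exp(cL)$ for $\eta<d_a$ and $\exp(c\sqrt L)$ for $\eta<\sqrt{4/3}\,d_a$. Hence Abbe's distance is the exact threshold of exponential instability in every dimension, and the exponent $1/2$ is optimal. For the Gaussian $\exp(-|x|^2)$ in any fixed dimension, the factor is $\exp((\pi^2+o(1))/\eta^2)$ as $\eta\to0$, provided that $\eta^{-2}\ll L\ll\eta^{-4}/\log^2(1/\eta)$. This law fails when $L\gg\eta^{-4}$. For sources in a bounded region, we give corresponding upper bounds from finitely many sufficiently dense scattered samples, and for the recovery of positive sources by convex programming. The main tool is an inequality of Ingham type in several variables that holds at the univariate critical bandwidth.
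\end{abstract}

\section{Introduction}\label{intsect}

A lens passes only a bounded range of spatial frequencies. For incoherent light of wavelength $\lambda$ and an objective of numerical aperture $(NA)$, these are the frequencies $|\xi|<2\pi/d_a$, where
\begin{equation}\label{abbe}
d_a=\frac{\lambda}{2(NA)}
\end{equation}
is Abbe's distance \cite{abbe}. The image of a point is then a multiple of the Airy pattern
\begin{equation}\label{airy}
g(x)=\left(\frac{2J_1(\pi|x|/d_a)}{\pi|x|/d_a}\right)^2,\qquad x\in\RR^2,
\end{equation}
whose first dark ring lies at Rayleigh's distance $1.22\,d_a$. An object made of finitely many points,
\begin{equation}\label{object}
\tau=\sum_{\ell=1}^La_\ell\delta_{x_\ell},\qquad |x_\ell-x_j|\ge\eta\quad(\ell\ne j),
\end{equation}
is determined by its exact image $g*\tau$, however small $\eta$ may be. A resolution barrier can therefore only be a statement about the amplification of noise.

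Chui and Mhaskar \cite{cm} start from the barriers of Abbe and Rayleigh and model the blur in $\RR^q$ by the Gaussian $g(x)=\exp(-|x|^2)$. In this model, super-resolution is equivalent to the separation of real exponential sums. They recover $\tau$ approximately, at any separation, from finitely many scattered samples. Their theorems allow perturbations that are themselves blurred measures. They do not say how large an arbitrary error in the data may be, or how this depends on $\eta$, $L$ and $q$. We take up this question for both kernels.

On the line, the role of $d_a$ is well understood. Recovery from the frequencies below $2\pi/d_a$ is stable for $\eta>d_a$, and exponentially unstable in $L$ for $\eta<d_a$; see Ingham \cite{ingham}, Moitra \cite{moitra} and Diederichs \cite{died}. In the plane, Chen and Moitra \cite{chenmoitra} found that stability does not begin at $d_a$. Their hexagonal configurations amplify noise by $\exp(c\sqrt L)$ for every $\eta<\sqrt{4/3}\,d_a$. They proved polynomial bounds above about $1.53\,d_a$, and Hockmann and Kunis \cite{hk} obtained stability estimates above Rayleigh's distance. The multivariate Ingham inequalities \cite{kl} and the theory of convex recovery in \cite{cfg} also require more separation than Abbe's.

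Another line of work allows small separations. It includes the resolution estimates of Liu and Zhang \cite{lz} and the analysis of clusters by Diab and Batenkov \cite{db}. Gassiat and Naulet \cite{gn} study the related statistical problem of counting the components of a separated Gaussian mixture. For $\eta$ just above $d_a$ and $q\ge2$, we know of no earlier bound that is valid for all configurations and subexponential in $L$. It was thus unclear whether $d_a$ marks any transition at all in more than one dimension.

We prove that it does. Let $\cK$ be the worst-case amplification factor, defined in (\ref{Kdef}) below. For the Airy pattern, and for its analogues in every dimension $q\ge2$, we have for fixed $\eta$ and $L\to\infty$
\[
\log\cK\ge cL\quad\mbox{if }\eta<d_a,\qquad\qquad
\log\cK=L^{1/2+o(1)}\quad\mbox{if }d_a<\eta<\sqrt{4/3}\,d_a .
\]
The new part is the upper bound $\log\cK\le c\sqrt L\log L$, which holds for every $\eta>d_a$. For the Gaussian, the same method gives the exact leading term
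\begin{equation}\label{law}
\log\cK=\frac{\pi^2+o(1)}{\eta^2}\qquad\mbox{if}\quad\eta\to0,\quad\eta^{-2}\ll L\ll\frac{\eta^{-4}}{\log^2(1/\eta)},
\end{equation}
where $u\ll v$ means $u/v\to0$. In this range of $L$, the resolution limit at relative noise level $\varepsilon$ is therefore asymptotic to $\pi/\sqrt{\log(1/\varepsilon)}$, in every fixed dimension. The upper end of the range is correct up to the logarithmic factor.

The idea of the proof is that any $L$ points lie on a curve cut out by polynomials of degree about $\sqrt L$, and that the univariate bandwidth ought to suffice on a curve. The curve may be nearly singular, so we do not work on it directly. We use its equations as weights in H\"ormander's $L^2$ estimate, in the manner of Bombieri \cite{bombieri}. The principle that only curves obstruct interpolation when there is ample volume comes from algebraic geometry; see Reider \cite{reider}, Ein and Lazarsfeld \cite{el}, and Angehrn and Siu \cite{as}. Our task is to make it quantitative for band-limited functions, uniformly over all configurations and with the sharp bandwidth.

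Section~\ref{mainsect} contains the statements. Section~\ref{backsect} collects the classical facts that we use, and Section~\ref{pfsect} contains the proofs. Section~\ref{applsect} draws consequences for microscopy, photon counting and real exponential sums.

\section{Main results}\label{mainsect}

Throughout, $q\ge2$ and $L\ge2$ are integers, $|\cdot|$ is the Euclidean norm, and $\BB(x,r)$ is the open ball with center $x$ and radius $r$. The Fourier transform of a measure $\sigma$ is $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}d\sigma(x)$, and similarly for functions. A set is \emph{$\eta$-separated} if its distinct points are at distance at least $\eta$. We write $\cS(L,\eta)$ for the class of real measures on $\RR^q$ whose support is an $\eta$-separated set of at most $L$ points.

\medskip
\noindent\textbf{Constant convention:} \textit{The letters $c,c_1,\dots$ stand for positive constants, and the value of $c$ may change from one occurrence to the next. They may depend on $q$ and on the other parameters indicated, but never on $L$, the positions or the amplitudes.}

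\subsection{Recovery from the whole image}

All our upper bounds come from the following inequality.

\begin{theorem}\label{inghamtheo}
Let $\Omega>\pi$. There is $c=c(q,\Omega)$ such that, for every $1$-separated set $Y\subset\RR^q$ of at most $L$ points and all complex numbers $a_y$,
\begin{equation}\label{inghamineq}
\max_{y\in Y}|a_y|\le\exp\big(c\sqrt L\log L\big)\max_{|\xi|\le\Omega}\Big|\sum_{y\in Y}a_ye^{-i\xi\cdot y}\Big| .
\end{equation}
\end{theorem}

\begin{rem}{\rm
The number $\pi$ is the critical bandwidth in Ingham's univariate inequality. Dilations of the measures in Lemma~\ref{examplelemma} show that, for large $L$, the best constant in (\ref{inghamineq}) is at least $\exp(cL)$ if $\Omega<\pi$, and at least $\exp(c\sqrt L)$ if $\Omega<4\pi/3$. \qed}
\end{rem}

We compare two objects in the bounded Lipschitz norm at scale $\eta$,
\[
\|\sigma\|_\eta=\sup\Big\{\Big|\int f\,d\sigma\Big|:\ |f|\le1,\ \ |f(x)-f(x')|\le|x-x'|/\eta\Big\}.
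\]
This norm registers errors in the amplitudes, displacements in units of $\eta$, and missing or spurious sources.

\begin{definition}
The \textbf{amplification factor} of a kernel $g$ is
\begin{equation}\label{Kdef}
\cK_g(L,\eta)=\sup\left\{\frac{\|\tau-\nu\|_\eta}{\|g*(\tau-\nu)\|_\infty}:\ \tau,\nu\in\cS(L,\eta),\ \tau\ne\nu\right\}.
\end{equation}
A continuous $g\in L^1(\RR^q)$ is a \textbf{diffraction kernel with Abbe distance $d_a$} if $\hat g(\xi)\ne0$ exactly when $|\xi|<2\pi/d_a$.
\end{definition}

The Airy pattern (\ref{airy}) is a diffraction kernel, since its Fourier transform is a multiple of the convolution square of the indicator function of the disc $|\xi|\le\pi/d_a$.

\begin{theorem}\label{abbetheo}
Let $g$ be a diffraction kernel on $\RR^q$ with Abbe distance $d_a$. The following hold with constants depending only on $q$, $g$ and $\eta$.
\begin{enumerate}
\item[{\rm(a)}] If $\eta>d_a$, then $\cK_g(L,\eta)\le\exp(c\sqrt L\log L)$ for all $L\ge2$.
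\item[{\rm(b)}] If $\eta<d_a$, then $\cK_g(L,\eta)\ge\exp(cL)$ for all large $L$.
\item[{\rm(c)}] If $\eta<\sqrt{4/3}\,d_a$, then $\cK_g(L,\eta)\ge\exp(c\sqrt L)$ for all large $L$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) are essentially due to Moitra \cite{moitra} and to Chen and Moitra \cite{chenmoitra}. We include their short proofs in the present normalization.

\begin{theorem}\label{gausstheo}
Let $g(x)=\exp(-|x|^2)$ on $\RR^q$, with $q$ fixed. Let $\eta\to0$, and let $L$ depend on $\eta$.
\begin{enumerate}
\item[{\rm(a)}] If $\eta^2\sqrt L\log L\to0$, then $\limsup\eta^2\log\cK_g(L,\eta)\le\pi^2$.
\item[{\rm(b)}] If $\eta^2L\to\infty$, then $\liminf\eta^2\log\cK_g(L,\eta)\ge\pi^2$.
\item[{\rm(c)}] If $\eta^4L\to\infty$, then $\liminf\eta^2\log\cK_g(L,\eta)\ge4\pi^2/3$.
\end{enumerate}
In particular, {\rm(\ref{law})} holds.
\end{theorem}

\begin{rem}{\rm
We do not know whether the factor $\log L$ can be removed. We do not treat the endpoint $\eta=d_a$, and we do not locate the second transition, beyond which the amplification is polynomial in $L$. \qed}
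\end{rem}

\subsection{Discretization}

We now sample the Gaussian image on a finite scattered set, as in \cite{cm}. We also allow the competing object $\nu$ to be any positive measure, with no condition of sparsity or separation. For $\tau$ as in (\ref{object}), the error of such a $\nu$ is measured by
\begin{equation}\label{Edef}
\cE_\eta(\tau,\nu)=\int\min\Big(1,\ \min_\ell\frac{|x-x_\ell|^2}{\eta^2}\Big)d\nu(x)+\max_\ell\big|\nu(\BB(x_\ell,\eta/2))-a_\ell\big| .
\end{equation}

\begin{theorem}\label{disctheo}
Let $g(x)=\exp(-|x|^2)$ and $\delta>0$. There are $\beta=\beta(q)>0$ and $c=c(q,\delta)$ with the following property. Let $0<\eta\le1$ and $B,M>0$. Let $\cC\subset\RR^q$ be a finite set such that every $x$ with $|x|\le B+4/\eta$ is within $\beta\eta$ of $\cC$. Let $\tau\in\cS(L,\eta)$ and the real measure $\nu$ both be supported in $\{|x|\le B\}$ and have total variation at most $M$. Put
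\begin{equation}\label{Gammadef}
\Gamma=\exp\Big(\frac{\pi^2+\delta}{\eta^2}+c\sqrt L\log L\Big)\Big(\max_{x\in\cC}|g*(\tau-\nu)(x)|+Me^{-15/\eta^2}\Big).
\end{equation}
\begin{enumerate}
\item[{\rm(a)}] If $\nu\in\cS(L,\eta)$, then $\|\tau-\nu\|_\eta\le\Gamma$.
\item[{\rm(b)}] If $\nu$ is positive, then $\cE_\eta(\tau,\nu)\le(1+B)^q\,\Gamma$.
\end{enumerate}
\end{theorem}

Since $\pi^2<15$, the term containing $M$ contributes an exponentially small multiple of $M$ when $\delta\le1$ and $\eta^2\sqrt L\log L\to0$.

\section{Background}\label{backsect}

Let $\cB_\Omega$ be the space of continuous integrable functions on $\RR^q$ whose Fourier transform vanishes for $|\xi|>\Omega$. For $E\in\cB_\Omega$ and a finite measure $\sigma$, Fourier inversion gives
\begin{equation}\label{parseval}
\int E\,d\sigma=(2\pi)^{-q}\int_{|\xi|\le\Omega}\hat E(\xi)\hat\sigma(-\xi)\,d\xi .
\end{equation}
By the Paley--Wiener--Schwartz theorem, an entire function on $\CC^q$ that is bounded by a power of $2+|z|$ times $e^{\Omega|\im z|}$ is the Fourier transform of a distribution supported in the closed ball of radius $\Omega$ about the origin. If such a function is integrable on $\RR^q$, it therefore belongs to $\cB_\Omega$.

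Wiener's lemma says that if $g\in L^1(\RR^q)$ and $\hat g$ has no zero on a compact set, then there is $k\in L^1(\RR^q)$ with $\hat k\hat g=1$ on that set.

If $F$ is holomorphic on the ball $\BB(z,r)\subset\CC^q$, then
\begin{equation}\label{submean}
|F(z)|\le c\,r^{-q}\|F\|_{L^2(\BB(z,r))}.
\end{equation}

We use H\"ormander's theorem \cite[Theorem 2.2.1$'$]{hormander} in the following form, in which the weight need not be smooth.

\begin{theorem}\label{hormtheo}
Let $\varphi$ be plurisubharmonic on $\CC^q$. Suppose that the complex Hessian of $2\varphi$ is at least $\kappa(z)$ times the identity in the sense of distributions, where $\kappa$ is positive and continuous. If $f$ is a smooth $\bar\partial$-closed $(0,1)$-form with $\int|f|^2\kappa^{-1}e^{-2\varphi}<\infty$, then $\bar\partial u=f$ has a solution with
\[
\int_{\CC^q}|u|^2e^{-2\varphi}\le2\int_{\CC^q}|f|^2\kappa^{-1}e^{-2\varphi}.
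\]
\end{theorem}

The complex Hessian of $\log(|z|^2+\rho^2)$ is at least $\rho^2(|z|^2+\rho^2)^{-2}$ times the identity.

Finally, we need a form of Bernstein's inequality. For an integer $N\ge1$, let $\phi_N(x)=\cos^N(\pi x)$ for $|x|\le1/2$ and $\phi_N(x)=0$ elsewhere on $\RR$. The function $\hat\phi_N$ is real and even. For every polynomial $p$ of degree less than $N$,
\begin{equation}\label{bernstein}
\int_\RR r^2|p(r)|^2\hat\phi_N(r)^2\,dr\le\pi^2N^2\int_\RR|p(r)|^2\hat\phi_N(r)^2\,dr<\infty .
\end{equation}
Indeed, $p\hat\phi_N$ is the Fourier transform of the Lipschitz function $u=p(-i\,d/dx)\phi_N$. On $[-1/2,1/2]$, this function is a combination of the exponentials $e^{i\pi(N-2j)x}$, $0\le j\le N$, which are orthogonal there. Hence $\|u'\|_2\le\pi N\|u\|_2$, and (\ref{bernstein}) follows from Plancherel's theorem.

\section{Proofs}\label{pfsect}

The first lemma supplies the constant $\pi$. It is an analogue of a lower bound for a Seshadri constant \cite{demailly}. We apply Ingham's method \cite{ingham,kl} to zeros of high multiplicity, for which the extra bandwidth required by the dimension becomes negligible.

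\begin{lemma}\label{polelemma}
Let $\theta>0$. For every finite $1$-separated set $Y\subset\RR^q$ and every $w\in Y$, there is a plurisubharmonic function $U$ on $\CC^q$ such that
\begin{align}
U(z)&\le(\pi+\theta)|\im z|+c, && z\in\CC^q,\label{U1}\\
U(z)&\le\log|z-y|+c, && |z-y|\le1,\quad y\in Y\setminus\{w\},\label{U2}\\
U(z)&\ge-1, && |z-w|\le c_1.\label{U3}
\end{align}
The constants depend only on $q$ and $\theta$.
\end{lemma}

\begin{Proof}\
We may assume that $q$ is odd. Otherwise we regard $Y$ as a subset of $\RR^{q+1}$ and restrict the resulting function to $\CC^q$. Choose an integer $s\ge1$ so large that, with $N=s+q$,
\[
\Omega_s:=\pi(N+1)\le(\pi+\theta)s .
\]
Put $\Phi(\xi)=\hat\phi_N(|\xi|)$. Since $\hat\phi_N$ is even, $\Phi$ extends to the entire function $\hat\phi_N(\sqrt{\zeta\cdot\zeta})$, where $\zeta\cdot\zeta=\sum\zeta_j^2$. We have
\[
2\big(\im\sqrt{\zeta\cdot\zeta}\big)^2=|\zeta\cdot\zeta|-\mathop{\rm Re}(\zeta\cdot\zeta)\le2|\im\zeta|^2,
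\]
so $|\Phi(\zeta)|\le e^{|\im\zeta|/2}$. Thus $\Phi$ is the Fourier transform of a distribution supported in $\{|x|\le1/2\}$.

Let $p$ be a polynomial on $\RR^q$ of degree less than $s$. For each unit vector $v$, apply (\ref{bernstein}) to the polynomial $r\mapsto r^{(q-1)/2}p(rv)$, and integrate over $v$. This gives $\int|\xi|^2|p|^2\Phi^2\le\pi^2N^2\int|p|^2\Phi^2<\infty$. Since all norms on a finite-dimensional space are equivalent, it follows that
\begin{equation}\label{diag}
\int_{\RR^q}(\Omega_s^2-|\xi|^2)|p(\xi)|^2\Phi(\xi)^2d\xi\ge c\,|p(0)|^2 .
\end{equation}

Now let $f(\xi)=\sum_{y\in Y}p_y(\xi)e^{-i\xi\cdot y}$, with $\deg p_y<s$. Each $p_y(\xi)e^{-i\xi\cdot y}\Phi(\xi)$ is the Fourier transform of a function in the Sobolev space $H^1$ that is supported in $\{|x-y|\le1/2\}$. These balls overlap only in null sets. The functions are therefore orthogonal, and so are their gradients. By Plancherel's theorem and (\ref{diag}),
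\[
c\sum_{y\in Y}|p_y(0)|^2\le\int_{\RR^q}(\Omega_s^2-|\xi|^2)|f|^2\Phi^2\,d\xi\le\Omega_s^2\int_{|\xi|\le\Omega_s}|f|^2d\xi .
\]
Consequently there is a function $\omega$ on $\{|\xi|\le\Omega_s\}$ with $\|\omega\|_2\le c$ and $\int f\omega=p_w(0)$ for all such $f$.

The entire function $H(z)=\int e^{-i\xi\cdot z}\omega(\xi)d\xi$ satisfies $H(w)=1$ and $|H(z)|\le ce^{\Omega_s|\im z|}$. It vanishes to order at least $s$ at every $y\in Y\setminus\{w\}$, so Schwarz's lemma gives $|H(z)|\le c|z-y|^s$ for $|z-y|\le1$. Cauchy's estimate gives $|H|\ge1/2$ on a ball of radius $c_1$ about $w$. We take $U=s^{-1}\log|H|$.
\end{Proof}

The poles of $U$ have order $1$, whereas order $q$ is needed to force a zero through the $L^2$ estimate. The missing order $q-1$ will come from polynomials. By a \emph{pair} we mean a two-element subset $I$ of $\{1,\dots,q\}$.

\begin{lemma}\label{polylemma}
Let $P_I$ be a polynomial of degree at most $m$ in the two variables $z_i$, $i\in I$, normalized by $\max_\alpha|\partial^\alpha P_I(0)|=1$. For $0<t\le1$, put
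\[
W_I(z)=\max_\alpha t^{|\alpha|}|\partial^\alpha P_I(z)|,\qquad z\in\CC^q,
\]
where $|\alpha|$ is the order of the multi-index $\alpha$.
\begin{enumerate}
\item[{\rm(a)}] The function $W_I$ is positive, $\log W_I$ is plurisubharmonic, and
\begin{equation}\label{Wbounds}
W_I(0)\ge t^m,\qquad W_I(z)\le(1+2|z|)^m,\qquad W_I(z')\le e^{2|z'-z|/t}W_I(z).
\end{equation}
\item[{\rm(b)}] If $P_I(w)=0$, there is a polynomial $Q_I$ in the same two variables such that
\begin{equation}\label{Qbounds}
Q_I(w)=0,\qquad|Q_I|\le W_I\ \mbox{ on }\CC^q,\qquad|\nabla Q_I(w)|\ge\frac{W_I(w)}{2mt}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{Proof}\
Some derivative of $P_I$ is a nonzero constant, so $W_I>0$. The function $\log W_I$ is a maximum of finitely many plurisubharmonic functions. The first bound in (\ref{Wbounds}) follows from the normalization. The other two follow from Taylor's formula for $\partial^\alpha P_I$ at $0$ and at $z$, respectively.

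For (b), write $p_\alpha=t^{|\alpha|}\partial^\alpha P_I$ and $v_\alpha=p_\alpha(w)/W_I(w)$. Then $|v_\alpha|\le1$ for all $\alpha$, $v_0=0$, and $|v_{\alpha^*}|=1$ for some $\alpha^*$ of order at most $m$. Along a monotone lattice path from $0$ to $\alpha^*$, some step $\alpha\to\alpha+e_i$ satisfies $|v_{\alpha+e_i}|-|v_\alpha|\ge1/m$. For this $\alpha$, set
\[
Q_I=\frac12\Big(p_\alpha-\frac{v_\alpha}{v_{\alpha^*}}\,p_{\alpha^*}\Big).
\]
The first two assertions of (\ref{Qbounds}) are immediate. For the third,
\[
\frac{2t|\partial_iQ_I(w)|}{W_I(w)}=\Big|v_{\alpha+e_i}-v_\alpha\frac{v_{\alpha^*+e_i}}{v_{\alpha^*}}\Big|\ge|v_{\alpha+e_i}|-|v_\alpha|\ge\frac1m .
\]
\end{Proof}

\begin{lemma}\label{linlemma}
For each pair $I$, let $l_I$ be a linear form of norm $1$ on $\CC^q$ that depends only on the variables $z_i$, $i\in I$. Then there are a set $\cJ$ of $q-1$ pairs and a linear form $l_0$ of norm $1$ such that the determinant of the $q$ forms $l_0$ and $l_I$, $I\in\cJ$, has modulus at least $c(q)>0$.
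\end{lemma}

\begin{Proof}\
Every two-dimensional subspace of $\CC^q$ projects bijectively onto some coordinate plane $\CC^I$, and then $l_I$ does not vanish on it. The common kernel of the forms $l_I$ thus has dimension at most $1$, and some $q-1$ of them are linearly independent. Hence the maximum modulus of the determinant, over all $\cJ$ and $l_0$, is positive. This maximum is a continuous function of the family $(l_I)$, which ranges over a compact set.
\end{Proof}

The next lemma is the main step. It produces a function that peaks at a given point of $Y$, relative to a weight that does not depend on that point.

\begin{lemma}\label{peaklemma}
Let $0<\theta<1/(2q)$, $\gamma=1+(q+1)\theta$ and $0<t\le1/4$. Let $Y\subset\RR^q$ be finite and $1$-separated. For each pair $I$, let $P_I$ be as in Lemma~\ref{polylemma} and vanish on $Y$. Put $W=\prod_IW_I$ and $n=m\binom q2$. Then for every $w\in Y$ there is an entire function $F$ with $F(w)=1$ such that
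\begin{align}
|F(y)|&\le c\,m^{2q}\,t^\theta\,(1+|y-w|)^2\,\frac{W(y)}{W(w)}, && y\in Y\setminus\{w\},\label{Fsmall}\\
|F(z)|&\le c\,m^{2q}\,(1+|z-w|)^2\,\frac{(5+2|z|)^n}{W(w)}\,e^{\gamma(\pi+\theta)|\im z|}, && z\in\CC^q.\label{Fgrowth}
\end{align}
The constants depend only on $q$ and $\theta$.
\end{lemma}

\begin{Proof}\
Take $U$ from Lemma~\ref{polelemma} and the polynomials $Q_I$ from Lemma~\ref{polylemma}(b). Let $l_I$ be the differential of $Q_I$ at $w$, divided by its norm, and choose $\cJ$ and $l_0$ by Lemma~\ref{linlemma}.

\smallskip
\emph{Step 1: local coordinates.}
Let $\rho=c_2t/m$, where $c_2\le\min(c_1,1/2)$ is a small constant, and put
\[
R_I(\zeta)=\frac{Q_I(w+\rho\zeta)}{\rho\,|\nabla Q_I(w)|},\qquad|\zeta|\le1 .
\]
By (\ref{Wbounds}) and (\ref{Qbounds}), $|Q_I|\le e^2W_I(w)$ on $\BB(w,t)$. By Cauchy's estimates, the second derivatives of $Q_I$ on $\{|z-w|\le t/2\}$ are at most $cW_I(w)/t^2\le c(m/t)|\nabla Q_I(w)|$. Hence the differential of $R_I$ differs from $l_I$ by at most $c\,c_2$ throughout the unit ball.

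Fix $c_2$ so small that the map $\zeta\mapsto(l_0(\zeta),(R_I(\zeta))_{I\in\cJ})$ is injective on this ball, with Jacobian bounded below by a constant. This is possible by Lemma~\ref{linlemma} and the convexity of the ball. The image lies in a ball of radius $c$, so a change of variables gives
\begin{equation}\label{localint}
\int_{|\zeta|\le1}\ \prod_{I\in\cJ}|R_I(\zeta)|^{-2+2\theta}\le c .
\end{equation}

\emph{Step 2: the weight.}
Define
\begin{equation}\label{weight}
\varphi=\log W+(1-\theta)\sum_{I\in\cJ}\log\frac{|Q_I|}{W_I}+\gamma U+\big(1+(q-1)\theta\big)\log|z-w|+\frac\theta2\log\big(|z-w|^2+\rho^2\big).
\end{equation}
Each $\log W_I$ occurs with total coefficient $1$ or $\theta$, so $\varphi$ is plurisubharmonic. Because of the last term, Theorem~\ref{hormtheo} applies with $\kappa(z)=\theta\rho^2(|z-w|^2+\rho^2)^{-2}$.

We need three estimates for $\varphi$. First, since $|Q_I|\le W_I$ and $1+q\theta<2$,
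\begin{equation}\label{phiupper}
e^{\varphi(z)}\le W(z)\,e^{\gamma U(z)}(1+|z-w|)^2,\qquad z\in\CC^q .
\end{equation}
Second, $Q_I(w)=0$ and $(1-\theta)(q-1)+1+(q-1)\theta=q$. Thus $e^{\varphi(z)}=O(|z-w|^q)$ as $z\to w$, and $e^{-2\varphi}$ is not integrable near $w$.

Third, let $z=w+\rho\zeta$ with $1/2\le|\zeta|\le1$. By (\ref{Wbounds}), each $W_I(z)$ is within a factor $e^2$ of $W_I(w)$. By (\ref{Qbounds}), $|Q_I(z)|/W_I(z)\ge c\,m^{-2}|R_I(\zeta)|$. Together with (\ref{U3}), this yields
\begin{equation}\label{philower}
e^{\varphi(z)}\ge c\,W(w)\,m^{-2q}\rho^{1+q\theta}\prod_{I\in\cJ}|R_I(\zeta)|^{1-\theta}.
\end{equation}

\emph{Step 3: construction of $F$.}
Let $\chi:\CC^q\to[0,1]$ be smooth, equal to $1$ on $\BB(w,\rho/2)$ and supported in $\BB(w,\rho)$, with $|\bar\partial\chi|\le c/\rho$. Then $|\bar\partial\chi|^2/\kappa\le c$. By (\ref{localint}), (\ref{philower}) and Theorem~\ref{hormtheo}, the equation $\bar\partial u=\bar\partial\chi$ has a solution with
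\begin{equation}\label{unorm}
\Big(\int_{\CC^q}|u|^2e^{-2\varphi}\Big)^{1/2}\le\frac{c\,m^{2q}\rho^{\,q-1-q\theta}}{W(w)}\le\frac{c\,m^{2q}\,t^{\,q-1-q\theta}}{W(w)} .
\end{equation}
In the last step we used $\rho\le t$ and $q-1-q\theta>0$. The function $F=\chi-u$ is entire, and in particular $u$ is continuous. Since $e^{-2\varphi}$ is not integrable near $w$, we must have $u(w)=0$. Thus $F(w)=1$.

\smallskip
\emph{Step 4: pointwise bounds.}
Let $y\in Y\setminus\{w\}$. On $\BB(y,t)$ we have $\chi=0$. On the same ball, (\ref{phiupper}), (\ref{Wbounds}) and (\ref{U2}) give $e^\varphi\le c\,W(y)\,t^\gamma(1+|y-w|)^2$. By (\ref{submean}) and (\ref{unorm}),
\[
|F(y)|\le c\,t^{-q}\cdot W(y)\,t^\gamma(1+|y-w|)^2\cdot\frac{m^{2q}\,t^{\,q-1-q\theta}}{W(w)} .
\]
The total power of $t$ is $\gamma-1-q\theta=\theta$, which proves (\ref{Fsmall}).

For (\ref{Fgrowth}), apply (\ref{submean}) to $F=\chi-u$ on $\BB(z,1)$. By (\ref{unorm}), (\ref{phiupper}), (\ref{Wbounds}) and (\ref{U1}), the $L^2$ norm of $u$ on this ball is at most the right side of (\ref{Fgrowth}). The norm of $\chi$ is at most $c$, and it is zero unless $|z-w|\le2$. In that case $W(w)\le(1+2|w|)^n\le(5+2|z|)^n$, so this term obeys the same bound.
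\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{inghamtheo}.}
Let $\sigma=\sum a_y\delta_y\ne0$ and $S=\max_{|\xi|\le\Omega}|\hat\sigma(\xi)|$. After a translation, $0\in Y$ and $|a_0|=\max_y|a_y|$. Choose $\theta\in(0,1/(2q))$ so small that, with $\gamma$ as in Lemma~\ref{peaklemma},
\begin{equation}\label{budget}
\gamma(\pi+\theta)+2\theta\le\Omega .
\end{equation}

Let $m=\lceil\sqrt{2L}\,\rceil$. The polynomials of degree at most $m$ in two variables form a space of dimension greater than $L$. Hence, for every pair $I$, a nonzero polynomial $P_I$ of this kind vanishes on $Y$. We normalize it as in Lemma~\ref{polylemma}. Let $W$ and $n$ be as in Lemma~\ref{peaklemma}, with $t$ to be chosen below.

To offset the growth of $W$, we use
\[
D(z)=\prod_{i=1}^q\left(\frac{\sin(\theta z_i/(qn))}{\theta z_i/(qn)}\right)^n .
\]
We have $D(0)=1$ and $|D(z)|\le e^{\theta|\im z|}$. For real $x$, $|D(x)|\le\min(1,cn/|x|)^n$, and therefore
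\begin{equation}\label{Dbound}
|D(x)|\,(5+2|x|)^n\le(cn)^n .
\end{equation}

Choose $w\in Y$ to maximize $|a_yD(y)|\,W(y)$. Comparison with $y=0$ gives
\begin{equation}\label{maxlower}
|a_wD(w)|\,W(w)\ge|a_0|\,t^n .
\end{equation}
Let $F$ be given by Lemma~\ref{peaklemma} for this $w$. Fix a Schwartz function $h\in\cB_\theta$ with $h(0)=1$, and put $E(z)=F(z)D(z)h(z-w)$. By (\ref{Fgrowth}), (\ref{budget}) and (\ref{Dbound}), we have $E\in\cB_\Omega$ and $\|E\|_1\le c\,m^{2q}(cn)^n/W(w)$. Hence (\ref{parseval}) gives
\begin{equation}\label{testupper}
\Big|\int E\,d\sigma\Big|\le\frac{c\,m^{2q}(cn)^n}{W(w)}\,S .
\end{equation}

On the other hand, (\ref{Fsmall}) and the choice of $w$ show that
\[
\Big|\int E\,d\sigma-a_wD(w)\Big|\le c\,m^{2q}t^\theta|a_wD(w)|\sum_{y\in Y}(1+|y-w|)^2|h(y-w)|\le c_3\,m^{2q}t^\theta|a_wD(w)| .
\]
The sum is bounded because $Y$ is $1$-separated, and $c_3$ depends only on $q$ and $\theta$. We now take
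\[
t=\min\big(1/4,\ (2c_3m^{2q})^{-1/\theta}\big).
\]
Then $|\int E\,d\sigma|\ge|a_wD(w)|/2$. Combining this with (\ref{maxlower}) and (\ref{testupper}), we obtain
\[
|a_0|\le c\,m^{2q}(cn/t)^nS\le\exp(c\,m\log m)\,S .
\]
This is (\ref{inghamineq}). \qed

The difference of two separated objects need not be separated. We deal with it by multiplying two interpolants, which doubles the bandwidth from $\pi$ to $2\pi$. Products of this kind, and nonnegative test functions for positive sources, are familiar devices; see, for example, \cite{mc}.

\begin{lemma}\label{stablemma}
Let $\Omega>2\pi$ and $\eta>0$. Let $g,k\in L^1(\RR^q)$, with $g$ bounded and continuous, satisfy $\hat k\hat g=1$ for $|\xi|\le\Omega/\eta$. There is $c=c(q,\Omega)$ such that, with $\Lambda=\eta^q\|k\|_1\exp(c\sqrt L\log L)$, the following hold for all $\tau\in\cS(L,\eta)$.
\begin{enumerate}
\item[{\rm(a)}] If $\nu\in\cS(L,\eta)$, then $\|\tau-\nu\|_\eta\le\Lambda\|g*(\tau-\nu)\|_\infty$.
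\item[{\rm(b)}] If $\nu$ is a finite positive measure on $\{|x|\le B\}$, then $\cE_\eta(\tau,\nu)\le(1+B/\eta)^q\Lambda\|g*(\tau-\nu)\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{Proof}\
Put $\Delta=\eta^q\|k\|_1\|g*(\tau-\nu)\|_\infty$. The Fourier transforms of $\tau-\nu$ and $k*g*(\tau-\nu)$ agree for $|\xi|\le\Omega/\eta$. By (\ref{parseval}), it follows that $|\int E(x/\eta)\,d(\tau-\nu)(x)|\le\Delta\|E\|_1$ for $E\in\cB_\Omega$. We dilate both measures by $1/\eta$ and keep their names. Then the separation is $1$, the radius $B$ becomes $B/\eta$, and
\begin{equation}\label{test}
\Big|\int E\,d(\tau-\nu)\Big|\le\Delta\|E\|_1,\qquad E\in\cB_\Omega .
\end{equation}

\emph{Interpolants.}
Fix $\Omega_1\in(\pi,\Omega/2)$, and let $A=\exp(c\sqrt L\log L)\ge1$ bound the constant of Theorem~\ref{inghamtheo} for the bandwidth $\Omega_1$ and $L+1$ points. Let $Z$ be a $1$-separated set of at most $L$ points, and let $w\in\RR^q$. We claim that there is a real function $G=G_{w,Z}\in\cB_{\Omega/2}$ such that
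\begin{equation}\label{Gprop}
G(w)=1,\qquad G(y)=0\quad(y\in Z,\ |y-w|\ge1/2),\qquad|\partial^\alpha G(x)|\le\frac{cA}{(1+|x-w|)^{q+2}}\quad(|\alpha|\le2).
\end{equation}

The set $Z'=\{w\}\cup\{y\in Z:|y-w|\ge1\}$ is $1$-separated. By Theorem~\ref{inghamtheo} and the Hahn--Banach theorem, there is a measure $\omega$ on $\{|\xi|\le\Omega_1\}$, of total variation at most $A$, such that $\hat\omega$ equals $1$ at $w$ and $0$ on the rest of $Z'$. Fix a real Schwartz function $h\in\cB_{\Omega/2-\Omega_1}$ with $h(0)=1$, and put
\[
G(x)=h(x-w)\,\mathop{\rm Re}\hat\omega(x)\prod_{y\in Z,\ 1/2\le|y-w|<1}\frac{(x-y)\cdot(w-y)}{|w-y|^2}.
\]
The product has at most $c(q)$ factors, and (\ref{Gprop}) follows. A product of two such functions and a polynomial of degree at most $2$ belongs to $\cB_\Omega$.

\smallskip
\emph{Part {\rm(a)}.}
Write $\tau=\sum_{y\in Y}a_y\delta_y$ and $\nu=\sum_{y'\in Y'}b_{y'}\delta_{y'}$. Call $y\in Y$ and $y'\in Y'$ partners if $|y-y'|<1/2$. Each point has at most one partner. For $y\in Y$, let $E=G_{y,Y}G_{y,Y'}$.

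If $y$ has no partner, (\ref{test}) gives $|a_y|\le cA^2\Delta$. By symmetry, the same bound holds for the coefficients at points of $Y'$ without a partner.

Suppose that $y$ has the partner $y'$. If $y'\ne y$, apply (\ref{test}) to $E(x)\,(x-y')\cdot(y-y')/|y-y'|$. This gives $|a_y||y-y'|\le cA^2\Delta$, and by symmetry $|b_{y'}||y-y'|\le cA^2\Delta$. Both bounds are trivial if $y'=y$. Applying (\ref{test}) to $E$ itself gives $|a_y-b_{y'}E(y')|\le cA^2\Delta$. Since $|E(y')-1|\le cA^2|y-y'|$, we conclude that
\[
|a_y-b_{y'}|+|b_{y'}|\,|y-y'|\le cA^4\Delta .
\]
The left side bounds the contribution of these two atoms to the bounded Lipschitz norm of $\tau-\nu$. That norm is therefore at most $cLA^4\Delta$, which proves (a).

\smallskip
\emph{Part {\rm(b)}.}
Let $Y$ be the support of $\tau$, and put $d(x)=\min(1,\dist(x,Y))$. Given $w\in\RR^q$, define $E(x)=G_{w,Y}(x)^2|x-y|^2$ if some $y\in Y$ satisfies $|y-w|<1/2$, and $E=G_{w,Y}^2$ otherwise. Then $E$ is nonnegative, vanishes on $Y$, and satisfies $\|E\|_1\le cA^2$. By (\ref{Gprop}), $E\ge d^2/4$ on a ball $\BB(w,c/A)$. By (\ref{test}), the integral of $d^2$ over this ball with respect to $\nu$ is at most $cA^2\Delta$. Covering the support of $\nu$ by such balls, we obtain
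\begin{equation}\label{secondmoment}
\int d^2\,d\nu\le c\,(1+B/\eta)^qA^{q+2}\Delta .
\end{equation}

Next, let $y\in Y$ and $G=G_{y,Y}$, and put $E(x)=G(x)^2\big(1-2\nabla G(y)\cdot(x-y)\big)$. The $L^1$ norm of $E$ and its derivatives of order at most $2$ are bounded by $cA^3$. Moreover, $E-1$ vanishes together with its gradient at $y$, and $E$ vanishes together with its gradient on $Y\setminus\{y\}$. Hence $E$ differs from the indicator function of $\BB(y,1/2)$ by at most $cA^3d^2$ everywhere. By (\ref{test}),
\[
|\nu(\BB(y,1/2))-a_y|\le cA^3\Delta+cA^3\int d^2\,d\nu .
\]
Together with (\ref{secondmoment}), this proves (b).
\end{Proof}

For the lower bounds we use the collinear configurations of \cite{moitra} and the hexagonal ones of \cite{chenmoitra}.

\begin{lemma}\label{examplelemma}
Put $T_1=2\pi$ and $T_2=4\pi/\sqrt3$. Let $d\in\{1,2\}$ and $0<\delta<1$. There is an integer $r=r(\delta)$ such that, for every integer $n\ge1$ and every $\eta>0$, there are positive measures $\tau,\nu\in\cS((rn)^d,\eta)$ whose difference $\sigma=\tau-\nu$ satisfies
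\[
\|\sigma\|_\eta\ge1/8,\qquad|\hat\sigma|\le1,\qquad|\hat\sigma(\xi)|\le e^{-n}\quad\mbox{for }|\xi|\le(1-\delta)T_d/\eta .
\]
\end{lemma}

\begin{Proof}\
By dilation we may take $\eta=1$. Let $r$ be a multiple of $3$, and put $D_r(u)=r^{-1}\sum_{j=0}^{r-1}e^{iju}$. Then $|D_r(u)|\le\min(1,1/(r|\sin(u/2)|))$. Define probabilities $p_j$, $j\in\ZZ^d$, by $\sum_jp_je^{ij\cdot u}=\prod_{i=1}^dD_r(u_i)^n$. At most $(rn)^d$ of them are nonzero.

For $d=1$, choose $v_1\in\RR^q$ of length $1/2$, and put $\vartheta=\pi$ and $s_j=\cos(\pi j)$. For $d=2$, choose $v_1,v_2\in\RR^q$ of length $1/\sqrt3$ at an angle of $\pi/3$, and put $\vartheta=(2\pi/3,-2\pi/3)$ and $s_j=\sin(j\cdot\vartheta)$. Let $\tau$ and $\nu$ be the positive and negative parts of
\[
\sigma=\sum_jp_js_j\,\delta_{j_1v_1+\dots+j_dv_d}.
\]
Both parts have $1$-separated support. For $d=2$, this holds because $|j_1v_1+j_2v_2|^2=(j_1^2+j_1j_2+j_2^2)/3$ is an integer when $j_1\equiv j_2$ modulo $3$. The two supports are at distance at least $1/2$ from each other. The total variation of $\sigma$ is $1$ for $d=1$. It is $1/\sqrt3$ for $d=2$, since $j_1-j_2$ is uniformly distributed modulo $3$. Testing with a $1$-Lipschitz function equal to $\pm1/4$ on the two supports gives the lower bound $1/8$.

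Put $u_i=\xi\cdot v_i$. Then $|\hat\sigma(\xi)|\le\max_\pm\prod_i|D_r(u_i\pm\vartheta_i)|^n$. We claim that $u\in\pm\vartheta+2\pi\ZZ^d$ implies $|\xi|\ge T_d$. This is clear for $d=1$. For $d=2$, write $u=(2\pi/3)(b_1,b_2)$, where $b_1\equiv-b_2\not\equiv0$ modulo $3$. Then $b_1^2-b_1b_2+b_2^2$ is a positive multiple of $3$, and so
\[
|\xi|^2\ge4(u_1^2-u_1u_2+u_2^2)\ge16\pi^2/3 .
\]
By compactness, there is $\delta'>0$ such that $\max_i|\sin((u_i\pm\vartheta_i)/2)|\ge\delta'$ for both signs whenever $|\xi|\le(1-\delta)T_d$. It remains to take $r\ge e/\delta'$.
\end{Proof}

Taking $n=\lfloor L^{1/d}/r\rfloor$ and using Fourier inversion, we obtain for both types of kernel and all $L\ge r^d$
\begin{equation}\label{lower}
\frac1{8\,\cK_g(L,\eta)}\le\exp\big(-\lfloor L^{1/d}/r\rfloor\big)\|\hat g\|_1+\int_{|\xi|>(1-\delta)T_d/\eta}|\hat g(\xi)|\,d\xi .
\end{equation}

\noindent\textsc{Proof of Theorem~\ref{abbetheo}.}
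If $\eta>d_a$, choose $\Omega$ with $2\pi<\Omega<2\pi\eta/d_a$. Then $\hat g$ has no zero for $|\xi|\le\Omega/\eta$. Wiener's lemma provides the function $k$, and (a) follows from Lemma~\ref{stablemma}(a).

The hypotheses of (b) and (c) say that $2\pi/d_a<T_d/\eta$ for $d=1$ and $d=2$, respectively. For small $\delta$ the integral in (\ref{lower}) therefore vanishes, and both assertions follow. \qed

\noindent\textsc{Proof of Theorem~\ref{gausstheo}.}
Here $\hat g(\xi)=\pi^{q/2}e^{-|\xi|^2/4}$. Given $\delta>0$, choose $\Omega$ and $\Omega'$ with $2\pi<\Omega<\Omega'$ and $\Omega'^2/4<\pi^2+\delta$. Let $\psi$ be smooth, equal to $1$ for $|u|\le\Omega$, and supported in $\{|u|\le\Omega'\}$. Define $k$ by $\hat k(\xi)=\psi(\eta\xi)/\hat g(\xi)$.

Dilating $\hat k$ does not change $\|k\|_1$. This norm is therefore at most a constant times the largest supremum norm of the derivatives of order at most $q+1$ of $\psi(u)\exp(|u|^2/(4\eta^2))$. For $\eta\le1$ we get
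\begin{equation}\label{knorm}
\|k\|_1\le c\,\eta^{-2q-2}\exp\big(\Omega'^2/(4\eta^2)\big)\le c\exp\big((\pi^2+\delta)/\eta^2\big),
\end{equation}
with constants depending only on $q$ and $\delta$. By Lemma~\ref{stablemma}(a),
\[
\eta^2\log\cK_g(L,\eta)\le\pi^2+\delta+c\,\eta^2\sqrt L\log L .
\]
Since $\delta$ is arbitrary, (a) follows.

For (b) and (c), use (\ref{lower}) with $d=1$ and $d=2$. The integral there is at most $c\exp(-(1-\delta)^3T_d^2/(4\eta^2))$. The other term is eventually smaller than this bound, because $\eta^2L^{1/d}\to\infty$. Letting $\delta\to0$, we see that the lower limit is at least $T_d^2/4$. This equals $\pi^2$ for $d=1$ and $4\pi^2/3$ for $d=2$. \qed

\noindent\textsc{Proof of Theorem~\ref{disctheo}.}
Let $f=g*(\tau-\nu)$. For $|x|\ge B+4/\eta$ we have $|f(x)|\le2Me^{-16/\eta^2}$. Fix a Schwartz function $V$ with $\hat V=1$ for $|\xi|\le8$, and put $V_\eta(x)=\eta^{-q}V(x/\eta)$. Splitting $f$ into $V_\eta*f$ and $f-V_\eta*f$, we find
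\[
\|\nabla f\|_\infty\le\frac{c_4}\eta\|f\|_\infty+cM\int_{|\xi|>8/\eta}|\xi|e^{-|\xi|^2/4}d\xi\le\frac{c_4}\eta\|f\|_\infty+cMe^{-15/\eta^2},
\]
where $c_4$ depends only on $q$. Take $\beta=1/(2c_4)$. Comparing each point of $\{|x|\le B+4/\eta\}$ with a nearest point of $\cC$, we obtain
\[
\|f\|_\infty\le\max_{\cC}|f|+\tfrac12\|f\|_\infty+cMe^{-15/\eta^2}.
\]
Thus $\|f\|_\infty\le c\,(\max_\cC|f|+Me^{-15/\eta^2})$. Both assertions now follow from Lemma~\ref{stablemma} and (\ref{knorm}), since $\eta^q(1+B/\eta)^q\le(1+B)^q$. \qed

\section{Applications}\label{applsect}

\subsection{Fluorescence microscopy}

The intensities of fluorescent markers are positive. In the setting of Theorem~\ref{disctheo}, suppose that $a_\ell\ge\mu>0$ for all $\ell$, and that each sample has an arbitrary error of size at most $\varepsilon$. Let $\nu$ be any positive measure on $\{|x|\le B\}$, of mass at most $M$, whose image fits the samples to within $\varepsilon$. Finding $\nu$ is a convex feasibility problem that involves neither $L$ nor a separation constraint.

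The maximum in (\ref{Gammadef}) is then at most $2\varepsilon$. Suppose that $(1+B)^q\Gamma\le\mu/1000$. By Theorem~\ref{disctheo}(b), $\nu$ has mass at most $\mu/10$ outside the balls $\BB(x_\ell,\eta/10)$, and mass greater than $\mu/2$ in each of them. Hence the set
\[
\{x:\nu(\BB(x,\eta/10))\ge\mu/2\}
\]
contains every $x_\ell$ and lies within $\eta/5$ of the sources. It splits into one cluster per source, of diameter at most $2\eta/5$, and distinct clusters are at least $3\eta/5$ apart. Thresholding and clustering, as in \cite{cm}, therefore count and locate the sources.

For fixed $\delta\in(0,1]$, the condition $(1+B)^q\Gamma\le\mu/1000$ holds for all small $\eta$ if
\[
\varepsilon\le\mu\exp\Big(-\frac{\pi^2+2\delta}{\eta^2}\Big)\qquad\mbox{and}\qquad\sqrt L\log L+\log(1+B)+\log(M/\mu)=o(\eta^{-2}).
\]
For the Airy pattern and the whole image, Lemma~\ref{stablemma}(b) similarly controls positive fitting at every separation above $d_a$, with the factor $(1+B/\eta)^2\exp(c\sqrt L\log L)$.

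\subsection{Observational astronomy}

For faint objects, the data are the arrival positions of individual photons. Following \cite{chenmoitra}, let the diffraction kernel $g$ be a probability density, let $\tau\in\cS(L,\eta)$ be a probability measure, and observe $N$ independent points with density $g*\tau$.

At every frequency, the Fourier transform of the empirical measure has mean $\hat g\hat\tau$ and variance at most $1/N$. Choose $\nu\in\cS(L,\eta)$ to minimize, to within $N^{-1/2}$, the $L^2$ distance on $\{|\xi|\le2\pi/d_a\}$ between $\hat g\hat\nu$ and this transform. By Markov's inequality and Fourier inversion, $\|g*(\tau-\nu)\|_\infty\le cN^{-1/2}$ with probability at least $9/10$. By Theorem~\ref{abbetheo}(a), for each fixed $\eta>d_a$,
\[
N\ge\varepsilon^{-2}\exp\big(c\sqrt L\log L\big)
\]
photons suffice to ensure $\|\tau-\nu\|_\eta\le\varepsilon$ with this probability. For the Airy pattern and $d_a<\eta<\sqrt{4/3}\,d_a$, this matches the lower bound of \cite{chenmoitra} up to the logarithm in the exponent. We make no claim about the running time of this estimator.

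\subsection{Separation of real exponential sums}

Let $f(x)=\sum_\ell b_\ell\exp(2x_\ell\cdot x)$. As observed in \cite{cm}, the function $e^{-|x|^2}f(x)$ is the Gaussian image of the measure (\ref{object}) with $a_\ell=b_\ell\exp(|x_\ell|^2)$. Theorems~\ref{gausstheo} and \ref{disctheo} therefore apply to the recovery of $\eta$-separated exponents $x_\ell$ and of these normalized coefficients, when errors in $f$ are measured with the weight $e^{-|x|^2}$. In the range of $L$ given in (\ref{law}), the worst-case loss of accuracy is $(\pi^2+o(1))/(\eta^2\log10)$ decimal digits, for any fixed number $q\ge2$ of variables.

\end{document}
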